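# A Residual Inflation Stopping Rule for Forward Regression in High-Dimensional Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Forward Regression (FR) produces nested models, and a stopping rule must pick one of them. Xie, Li, Xia and Yan (2020) obtained selection consistency for a rule that uses the noise variance, under an exact recovery condition and a lower bound on the coefficients. This paper proposes a rule that uses neither the variance nor the sparsity. It enlarges the residual of each candidate model and asks whether FR would select that model again. Suppose that the errors are Gaussian and that the true model has full rank and diverging residual degrees of freedom. Suppose also that irrelevant predictors are present, at angles to the true model that are bounded away from zero. We prove that the rule, with a level tending to zero slowly enough, is selection consistent if and only if FR is consistent when told the true model size. This equivalence needs no recovery condition, eigenvalue bound, signal bound or limit on the number of predictors. No rule based only on the dimensions, the variance and the first $n/2$ residual sums of squares has this property. We also derive explicit signal thresholds under the exact recovery condition and under mutual incoherence, with worst-case lower bounds.

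**INDEX TERMS** Forward regression, stopping rule, selection consistency, unknown variance, oracle inequality.

## I. INTRODUCTION

Forward Regression can miss the true model in two ways. It may admit an irrelevant predictor too early, or it may rank the predictors correctly and stop at the wrong place. This paper bounds the probability of the second failure in terms of the first.

### A. BACKGROUND

Consider the linear model
$$y=X\beta+\varepsilon ,\tag{1}$$
where $X\in\mathbb R^{n\times d}$ is fixed and has columns $x_j$ of unit length. Let $T$ be the support of $\beta$, and write
$$k=|T|,\quad \beta_{\min}=\min_{j\in T}|\beta_j|,\quad G=X_T^\top X_T,\quad \lambda=\lambda_{\min}(G),\quad \mu=\max_{j\notin T}\|G^{-1}X_T^\top x_j\|_1 .$$
Xie et al. (2020) stop FR once the residual sum of squares is at most $\sigma^2(n+2\sqrt{n\log n})$. Their Theorem 1 assumes Gaussian errors of known variance $\sigma^2$, eigenvalue and projection bounds, growth conditions on $d$ and $k$, and $\mu<1$. In the present normalization, it states that $T$ is selected if
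$$\beta_{\min}\ge \frac{2\sigma\sqrt{n+2\sqrt{n\log n}}}{(1-\mu)\lambda}.\tag{2}$$

### B. MOTIVATION

Let $S_t$ be the model after $t$ steps. Every stopping rule fails with probability at least
$$\pi=P(S_k\ne T),$$
which is the error of an oracle that knows $k$. The weakest possible hypothesis for a consistency theorem is therefore $\pi\to0$.

Theorem 1 below shows that this hypothesis suffices, with $\sigma$ unknown, under Gaussian errors, a rank condition, the projection bound of Xie et al. and $n-k\to\infty$. Theorem 2 treats $\mu<1$. It reduces the numerator of (2) to essentially $\sigma\sqrt{2\log d}$ when $\log k=o(\log d)$, and further when the irrelevant predictors are redundant. Theorem 3 gives the exact worst-case threshold for mutually incoherent designs as $k\to\infty$.

Section II reviews earlier work. Section III contains the algorithm and the theorems. Section IV proves lower bounds through three examples, and Section V concludes.

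## II. LITERATURE REVIEW OF GREEDY VARIABLE SELECTION

Tropp (2004) introduced the exact recovery condition $\mu<1$ for Orthogonal Matching Pursuit (OMP). Soussen et al. (2013) extended it to noiseless FR, also called Orthogonal Least Squares, and Hashemi and Vikalo (2016) gave sufficient conditions with noise.

For OMP with known $\sigma$, Zhang (2009) and Cai and Wang (2011) obtained thresholds of order $\sigma\sqrt{\log d}/\{(1-\mu)\lambda\}$. The numerator of Cai and Wang is about $2\sigma\sqrt{2\log d}$. If all correlations are at most $\nu/(2k-1)$ in absolute value and $k\le d^\theta$, Amiraz et al. (2019) showed that about
$$\sigma\sqrt{2\log d}\;\frac{1+\sqrt\theta}{1-\nu}\tag{3}$$
suffices for OMP with $k$ or $\sigma$ known. They also constructed lower bounds.

When $\sigma$ is unknown, Wang (2009) and Ing and Lai (2011) use information criteria with a penalty of order $\log d$ per variable. Their theory concerns regimes with $k\log d=o(n)$. The closest work in purpose is the residual ratio thresholding of Kallummil and Kalyani (2018). It returns the last step that passes a Bonferroni-corrected test, and its guarantee for OMP assumes a restricted isometry and a signal bound. We borrow the device of taking the last accepted step.

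The closest work in method is selective inference: Tibshirani et al. (2016), Fithian et al. (2015), and especially the truncated $F$ test of Loftus and Taylor (2015). These tests compare a statistic with the values it could take without changing the selection. Our test is related, but it probes a single such value and tests whole blocks of steps. Luo et al. (2006) proposed tuning a selection method by adding noise.

To our knowledge, no earlier rule has been shown to match the consistency of the oracle for each design and each coefficient vector.

## III. SELECTION CONSISTENCY OF FR WITH RESIDUAL INFLATION

### A. MODEL SETUP AND TECHNICAL CONDITIONS

Let $H_S$ be the orthogonal projection onto the span of $X_S$. Fix a level $\alpha\in(0,1/2]$, and put $L=\log(4/\alpha)$ and $N=n-k$.

**Technical Conditions**

- **(C1)** $\varepsilon\sim \mathcal N(0,\sigma^2I_n)$, with $\sigma>0$ unknown.
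- **(C2)** $X_T$ has full column rank, and $\operatorname{rank}X>k\ge1$.
- **(C3)** $\max_{j\notin T}\|H_Tx_j\|^2\le c<1$.
- **(C4)** $N\ge100L$.

Condition (C3) is the projection bound of Xie et al. It is assumed only in part (ii) of Theorem 1. Throughout, $\phi$ and $\bar\Phi$ denote the standard normal density and upper tail, and
$$U=H_Ty,\qquad e=(I-H_T)y,\qquad w_j=(I-H_T)x_j,\qquad W=\max_{j:\,w_j\ne0}\frac{|w_j^\top e|}{\|w_j\|}.$$
Under (C1), $e/\sigma$ is a standard Gaussian vector in an $N$-dimensional space and is independent of $U$. Chernoff's bound gives
$$P(\|e\|^2>2N\sigma^2)\le \exp(-N/7).\tag{4}$$

### B. FR ALGORITHM WITH RESIDUAL INFLATION

At a model $S$, the *score* of a column outside the span of $X_S$ is
$$|x_j^\top(I-H_S)y|\,/\,\|(I-H_S)x_j\|.$$
Its square is the decrease in the residual sum of squares when that column is added. Let $\Psi_{m,m'}(\rho)=P(\chi^2_m/\chi^2_{m'}>\rho)$, with independent numerator and denominator.

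**Algorithm 1**

**Step 1 (Solution path).** Start from $S_0=\emptyset$. For $1\le t\le\min(\operatorname{rank}X,n-1)$, form $S_t$ by adding the column of largest score, with ties going to the smallest index. Call that score $M_t$. Write $RSS_t=\|(I-H_{S_t})y\|^2$ for $t\ge0$.

**Step 2 (Inflation factors).** For $0\le u<t$, set $l=\min(t-u,n-t)$ and
$$\rho_{ut}=\frac{RSS_u-RSS_t}{RSS_t},\qquad p_{ut}=\Psi_{t-u,n-t}(\rho_{ut}),\qquad \alpha_{ut}=\frac{\alpha}{2l(l+1)} .$$
Reject $t$ if $p_{ut}\ge\alpha_{ut}$ for some $u$. Otherwise define $K_{ut}>1$ by
$$\Psi_{t-u,n-t}(\rho_{ut}/K_{ut}^2)=p_{ut}/\alpha_{ut},\tag{5}$$
and let $K_t=\max_{u<t}K_{ut}$.

**Step 3 (Rerun).** Put $y_t(\kappa)=H_{S_t}y+\kappa(I-H_{S_t})y$. Accept a remaining $t$ if FR applied to $y_t(K_t)$ repeats the first $t$ selections.

**Step 4 (Output).** Return $\hat S=S_t$ for the largest accepted $t$, or $\emptyset$ if there is none.

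Here $p_{ut}$ is the ordinary $F$-test p-value, which ignores the search over $d$ columns. The rerun corrects for that search. The algorithm uses at most $n$ runs of FR, and $\alpha$ is its only parameter.

### C. MAIN RESULT

Three lemmas precede Theorem 1. The first controls late stopping on every design.

**Lemma 1:** Under (C1), for any $X$ and $\beta$, including $\beta=0$,
$$P(S_k=T\text{ and some }t>k\text{ is accepted})\le\alpha .$$

**Proof of Lemma 1:** Assume that $X_T$ has full column rank, since otherwise the event is empty. FR continued from $T$ depends on the response only through the direction of $e$. Let $F_m(e)$ be its model after $m$ further steps.

Fix $t=k+m$ and a set $S\supset T$ of $t$ linearly independent columns. Write $e_1=H_Se$ and $e_2=(I-H_S)e$. The variable
$$p_S=\Psi_{m,n-t}(\|e_1\|^2/\|e_2\|^2)$$
is uniform on $(0,1)$ and independent of the directions of $e_1$ and $e_2$. These three quantities determine the direction of $e$.

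On $\{p_S<\alpha_{kt}\}$, put $e^S=e_1+Ke_2$, with $K$ chosen to raise the p-value to $p_S/\alpha_{kt}$. Conditionally on this event, the new p-value is again uniform and independent of the two directions. The direction of $e^S$ therefore has the unconditional law of the direction of $e$. Summing over $S$ gives
$$\sum_S P\{p_S<\alpha_{kt},\,F_m(e^S)=S\}=\alpha_{kt}\sum_SP\{F_m(e)=S\}\le\alpha_{kt}.\tag{6}$$

Now suppose that $S_k=T$ and that $t$ is accepted. Consider the response $y_t(\kappa)$ at any of the models $S_0,\dots,S_{t-1}$. The scores of columns in $S_t$ do not depend on $\kappa$, and the other scores are convex in $\kappa$. Hence the values of $\kappa$ for which the first $t$ selections are repeated form an interval. It contains $1$ and $K_t$, so it contains $K_{kt}$. Thus the event in (6) occurs with $S=S_t$.

Each value of $l$ arises for at most two values of $t$, so $\sum_{t>k}\alpha_{kt}\le\alpha$. ∎

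The second lemma shows that little inflation is required at the true model. Define
$$\kappa_1(z)=\exp(8L/z^2),\qquad \kappa_2=\exp\{2(L+2\log N)/N\}.$$
Since $L\ge\log8$, condition (C4) gives $N\ge208$ and $\log\kappa_2^2\le1/4$.

**Lemma 2:** Assume (C4), and let $z\ge\sqrt{40L}$. Suppose that $S_k=T$, that $0<RSS_k\le2N\sigma^2$, and that $M_t\ge\sigma z$ for all $t\le k$. Then Step 2 does not reject $k$, and $K_k\le\kappa_1(z)\kappa_2<\sqrt2$.

**Proof of Lemma 2:** Fix $u<k$. Write $m=k-u$, $\Psi=\Psi_{m,N}$ and $\rho=\rho_{uk}$, so that $\rho\ge mz^2/(2N)$.

The density of $\log(\chi_m^2/\chi_N^2)$ at $x$ is proportional to $\exp(mx/2)(1+\exp x)^{-(m+N)/2}$. It is log-concave, so its hazard rate is at least the negative derivative of its logarithm. For $s\ge\rho/2$ we have $Ns\ge mz^2/4\ge2m$, and therefore
$$-\frac{d\log\Psi(s)}{d\log s}\ge\frac{Ns-m}{2(1+s)}\ge\frac{Ns}{4(1+s)}\ge\Big(\frac{16}{mz^2}+\frac4N\Big)^{-1}.\tag{7}$$
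Also $\log(1/\alpha_{uk})\le\min(mL,\,L+2\log N)$. Consequently
$$\Delta:=\Big(\frac{16}{mz^2}+\frac4N\Big)\log\frac1{\alpha_{uk}}\le2\log\{\kappa_1(z)\kappa_2\}\le\frac25+\frac14<\log2 .$$
Integrating (7) gives $1>\Psi(\rho\exp(-\Delta))\ge p_{uk}/\alpha_{uk}$. Hence $p_{uk}<\alpha_{uk}$, and (5) gives $K_{uk}^2\le\exp\Delta$. ∎

The third lemma measures the effect of inflation. Its proof adapts the argument of Nazarov (2003) for Gaussian perimeters.

**Lemma 3:** Let $\mathcal P=\{x:v_i^\top x\le h_i\text{ for all }i\}$, where the $v_i$ are finitely many distinct unit vectors and $0<h_i\le Q$. If $g$ is standard Gaussian and $\kappa\ge1$, then
$$P(\kappa g\notin\mathcal P)\le\kappa^{1+Q^2}P(g\notin\mathcal P).$$

**Proof of Lemma 3:** Let $g_i$ be the projection of $g$ onto $v_i^\perp$, and put
$$f(s)=P(g\notin s\mathcal P),\qquad f_i(s)=P(sh_iv_i+g_i\in s\mathcal P).$$
The index maximizing $v_i^\top g/h_i$ is almost surely unique. Splitting according to that index gives
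$$f(s)=\sum_i\int_s^\infty h_i\phi(xh_i)f_i(x)\,dx .$$

The event $\{v_i^\top g>sh_i,\ sh_iv_i+g_i\in s\mathcal P\}$ has probability $\bar\Phi(sh_i)f_i(s)$. On it, $g$ lies outside $s\mathcal P$, and $g$ minus its nearest point in $s\mathcal P$ is a positive multiple of $v_i$. These events are therefore disjoint, and $f(s)\ge\sum_i\bar\Phi(sh_i)f_i(s)$.

Mills' inequality $x\phi(x)\le(1+x^2)\bar\Phi(x)$ now gives $-sf'(s)\le(1+Q^2)f(s)$ for almost every $s\in(0,1]$. Integrate $-f'/f$ from $1/\kappa$ to $1$. ∎

For $A\ge1$, define
$$\pi_A=P\Big(S_k\ne T\ \text{ or }\ M_{k+1}>A\min_{t\le k}M_t\Big).$$
Any rule that stops when the score first falls below a threshold has error at least $\pi_1$, even if the threshold is chosen in hindsight.

**Theorem 1:** Assume (C1), (C2) and (C4).

(i) For every $A\ge1$,
$$P(\hat S\ne T)\le\alpha+\exp(-N/7)+(4/\alpha)^{12A^2}\sqrt{\pi_A}.$$

(ii) If (C3) also holds, then
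$$\pi\le P(\hat S\ne T)\le\alpha+\exp(-N/7)+(4/\alpha)^{12/(1-c)}\sqrt{2\pi}.$$

In particular, consider any sequence of problems satisfying (C1)–(C3), with $c$ fixed and $n-k\to\infty$. There are levels $\alpha_n\to0$ for which Algorithm 1 is selection consistent if and only if $\pi\to0$.

In this setting, if $\pi\to0$, every fixed level gives limiting error at most $\alpha$. The choice $\alpha_n=1/\log n$ gives consistency whenever $\pi$ decays polynomially in $n$ and $N/\log\log n\to\infty$.

**Proof of Theorem 1:**

**Step 1 (The favourable noise vectors form a polyhedron).** Condition on $U$. FR restricted to the columns of $T$ has a path that depends only on $U$. Let $\sigma z$ be the smallest winning score on this path. On $\{S_k=T\}$, the unrestricted path agrees with it for $k$ steps, and $M_{k+1}=W$.

Let $\mathcal P$ be the set of values of $g=e/\sigma$ for which $S_k=T$ and $W\le A\sigma z$. Put $\pi(U)=P(g\notin\mathcal P\mid U)$, so that $E\pi(U)=\pi_A$. We claim that
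$$P(S_k\ne T\text{ or }k\text{ is not accepted}\mid U)\le\exp(-N/7)+\exp(12A^2L)\sqrt{\pi(U)}.\tag{8}$$
We may assume $\pi(U)<\exp(-24A^2L)$, since otherwise (8) is trivial.

Let $S$ be a model on the restricted path, with winning score $M$. A candidate $j\notin T$ loses at $S$ exactly when
$$|x_j^\top(I-H_S)U+\sigma w_j^\top g|\le M\|(I-H_S)x_j\|,\tag{9}$$
with strict inequality if the tie rule favours $j$. Constraints with $w_j=0$ do not involve $g$, and they hold because $\pi(U)<1$. All other constraints have normals $\pm w_j/\|w_j\|$. The condition $W\le A\sigma z$ supplies the bound $Az$ for each of these normals.

Keep only the tightest constraint for each normal. Apart from its boundary, $\mathcal P$ then has the form in Lemma 3 with $Q=Az$. All $h_i$ are positive because $\pi(U)<1/2$.

**Step 2 (Acceptance of the true model).** Some $w_j$ is nonzero by (C2), so $\pi(U)\ge2\bar\Phi(Az)$. Mills' inequality gives $2\bar\Phi(x)\ge\exp(-0.6x^2)$ for $x\ge9$. Taking $x=A\sqrt{40L}$ shows that $z>\sqrt{40L}$. With $\kappa_1=\kappa_1(z)$, Lemma 3 yields
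$$P(\kappa_1g\notin\mathcal P\mid U)\le\exp(1/5+8A^2L)\,\pi(U).$$

The likelihood ratio of $\kappa_2g$ with respect to $g$ has $L_2$ norm $\{1-(\kappa_2^2-1)^2\}^{-N/4}$. Write $x=\log\kappa_2^2\le1/4$. The logarithm of this norm is at most
$$\frac{Nx^2}2\le\frac{16L^2+64\log^2N}{N}\le0.16L+9\le5L .$$
By the Cauchy–Schwarz inequality,
$$P(\kappa_1\kappa_2g\notin\mathcal P\mid U)\le\exp(5L+0.1+4A^2L)\sqrt{\pi(U)}\le\exp(12A^2L)\sqrt{\pi(U)}.$$

Suppose that $\kappa_1\kappa_2g\in\mathcal P$ and $0<\|g\|^2\le2N$. The set $\mathcal P$ is convex and contains the origin, so $\kappa g\in\mathcal P$ for $1\le\kappa\le\kappa_1\kappa_2$. Taking $\kappa=1$ gives $S_k=T$. Lemma 2 then gives $K_k\le\kappa_1\kappa_2$, and taking $\kappa=K_k$ shows that $k$ is accepted. Together with (4), this proves (8).

**Step 3 (Stopping).** If $S_k=T$, $k$ is accepted and no later step is accepted, then $\hat S=T$. Average (8) over $U$, use Jensen's inequality, and add the bound of Lemma 1. This proves (i).

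**Step 4 (Comparison with the oracle).** Assume (C3), and let $A=(1-c)^{-1/2}$. Suppose that FR selects $T$ in $k$ steps for both responses $U+e$ and $U-e$. Apply (9) with both signs at the step whose winning score is $\sigma z$. This gives $|w_j^\top e|\le\sigma z$ for every $j\notin T$. Since $\|w_j\|^2\ge1-c$, we obtain $W\le A\sigma z$.

The two responses have the same law, so $\pi_A\le2\pi$, and (i) gives the upper bound in (ii). The lower bound holds because $\hat S=T$ implies $S_k=T$. If $\pi\to0$ and $N\to\infty$, any sufficiently slow $\alpha_n\to0$ satisfies (C4) eventually and sends the upper bound to zero. ∎

Explicit signal thresholds need one more lemma. Put $a_j=G^{-1}X_T^\top x_j$, and write the oracle least squares estimate as
$$\hat\beta=G^{-1}X_T^\top y=\beta_T+\zeta,\qquad \zeta\sim \mathcal N(0,\sigma^2G^{-1}).$$
Centring the analysis at $\hat\beta$ follows Zhang (2009). That $\mu<1$ protects every step of noiseless FR is due to Soussen et al. (2013).

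**Lemma 4:** Assume (C2) and $\mu<1$. For $S\subsetneq T$, let $R=T\setminus S$, $\tilde x_i=(I-H_S)x_i$ and $\Gamma=X_R^\top(I-H_S)X_R$. For the response $U+\kappa e$ with $\kappa\ge0$, the largest score $M$ in $R$ does not depend on $\kappa$, and
$$M\ge\lambda_{\min}(\Gamma)\,\|\hat\beta_R\|/\sqrt{|R|},\qquad\lambda_{\min}(\Gamma)\ge\lambda .$$
The score of any $j\notin T$ is at most $\mu_jM+\kappa W$, where
$$\mu_j=\sum_{i\in R}|a_{ji}|\,\|\tilde x_i\|/\|\tilde x_j\|\le\mu .$$

**Proof of Lemma 4:** The score of $i\in R$ is $|(\Gamma\hat\beta_R)_i|/\|\tilde x_i\|$, with $\|\tilde x_i\|\le1$, and $\Gamma^{-1}=(G^{-1})_{RR}$. This proves the first assertions.

The score bound follows from $\tilde x_j=\sum_{i\in R}a_{ji}\tilde x_i+w_j$ and $\|\tilde x_j\|\ge\|w_j\|\ge\sqrt{1-\mu^2}$.

Finally, each $(\|H_Sx_i\|,\|\tilde x_i\|)$ is a unit vector in the plane. The sum of these vectors over $i\in T$, with weights $|a_{ji}|$, has length at most $\mu$. Its first coordinate is at least $\|H_Sx_j\|$, and its second is $\mu_j\|\tilde x_j\|$. Thus $\mu_j^2\|\tilde x_j\|^2\le\mu^2-\|H_Sx_j\|^2\le\mu^2\|\tilde x_j\|^2$. ∎

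**Theorem 2:** Assume (C1), (C2), (C4) and $\mu<1$. Let $q\ge\sqrt{40L}$ satisfy $P(W>\sigma q)\le\alpha$, and put $K=\kappa_1(q)\kappa_2<\sqrt2$. Suppose that
$$\beta_{\min}>\frac{K\sigma q}{(1-\mu)\lambda}+\sigma\sqrt{\frac{2\log(2k/\alpha)}{\lambda}} .\tag{10}$$
Then, with probability at least $1-3\alpha-\exp(-N/7)$, the first $k$ selections are all relevant and $\hat S=T$.

**Proof of Theorem 2:** With probability at least $1-2\alpha-\exp(-N/7)$,
$$W\le\sigma q,\qquad\|\zeta\|_\infty\le\sigma\sqrt{2\log(2k/\alpha)/\lambda},\qquad0<\|e\|^2\le2N\sigma^2 .$$
On this event, Lemma 4 gives $(1-\mu)M>K\sigma q$ at every $S\subsetneq T$. Hence FR makes the same $k$ relevant selections for every response $U+\kappa e$ with $1\le\kappa\le K$. Lemma 2 with $z=q$ shows that $k$ is accepted. Lemma 1 completes the proof. ∎

The tail condition on $q$ holds whenever
$$q\ge\min\Big\{\sqrt{2\log(2d/\alpha)},\ \sqrt{\operatorname{rank}X-k}+\sqrt{2L}\Big\},$$
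by a union bound or by Gaussian concentration. The algorithm does not use $q$, so it benefits from the smallest admissible value.

For $\alpha=1/n$ and $k\le n/2$, the right side of (10) is at most $1/2+o(1)$ times that of (2), whatever $d$ is. If instead $L=o(\min(N,\log d))$ and $\log k=o(\log d)$, it can be taken to be
$$(1+o(1))\,\frac{\sigma\sqrt{2\log d}}{(1-\mu)\lambda}.\tag{11}$$
This is half the OMP threshold of Cai and Wang, and it does not require $\sigma$. Example 3 shows that its constant is optimal for FR.

**Theorem 3:** Assume (C1), and fix $\nu,\theta\in[0,1)$ and $\delta\in(0,1)$. Let $k\to\infty$, $n-k\to\infty$ and $\log k/\log d\to\theta$. Consider designs with $|x_i^\top x_j|\le\nu/(2k-1)$ for $i\ne j$, and put
$$b^*=\sigma\sqrt{2\log d}\;\max\Big\{\frac1{1-\nu},\,1+\sqrt\theta\Big\}.$$

(i) If $\beta_{\min}\ge(1+\delta)b^*$, then $\limsup P(\hat S\ne T)\le\alpha$ for every fixed $\alpha$.

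(ii) If $n\ge d$, there are such designs and coefficients with $\beta_{\min}=(1-\delta)b^*$ for which $\pi\to1$.

For FR, the product of the two factors in (3) is thus replaced by their maximum.

**Proof of Theorem 3:** Part (ii) is proved in Section IV. For (i), put $\gamma=\nu/(2k-1)$ and $\lambda_0=1-(k-1)\gamma\ge1/2$. Diagonal dominance gives $\lambda\ge\lambda_0$ and $\|G^{-1}\|_{\infty\to\infty}\le1/\lambda_0$. Every entry of $a_j$, for $j\notin T$, and of $G^{-1}-I=G^{-1}(I-G)$ is therefore at most $\gamma/\lambda_0\le2\gamma$ in absolute value. Hence $\mu\le k\gamma/\lambda_0\le\nu$ and $(1-\mu)\lambda\ge1-\nu$, and (C2) holds.

With probability tending to one,
$$W\le\sigma\sqrt{2\log d},\qquad\|\zeta\|^2\le4k\sigma^2,\qquad\|\zeta\|_\infty\le\sigma\sqrt{2(1+2\gamma)\log k}.$$
On this event, apply Lemma 4 with $\kappa=1$, and write $r=|R|$. If $r\ge k/\sqrt{\log d}$, then eventually
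$$(1-\mu)M\ge(1-\nu)\{\beta_{\min}-2\sigma(\log d)^{1/4}\}>W .$$
If $r<k/\sqrt{\log d}$, then $\lambda_{\min}(\Gamma)\ge(1+2r\gamma)^{-1}=1-o(1)$ and $\mu_j\le2r\gamma/\sqrt{1-\nu^2}=o(1)$. So eventually
$$(1-\mu_j)M\ge(1-o(1))(\beta_{\min}-\|\zeta\|_\infty)>W .$$
Both estimates are uniform in $S$ and $j$. Thus $\pi_1\to0$, and Theorem 1(i) applies. ∎

## IV. ANALYSIS OF EXAMPLES

The following comparisons are analytical; no simulations are reported.

### A. SETUP

**Example 1 (Redundant Predictors):** Let $\sigma=1$, $m=\lfloor n/2\rfloor$ and $D=\lceil\log^2n\rceil$. Take orthogonal subspaces $V_1,V_2\subset\mathbb R^n$ of dimensions $D$ and $m$. We compare two problems whose designs both contain an orthonormal basis of $V_2$.

- The first design also contains an $\eta$-net of the unit sphere of $V_1$, and $\beta=0$.
- The second also contains one unit vector of $V_1$, which carries the only nonzero coefficient, $\sqrt D$. It is padded with copies of a basis vector of $V_2$, so that $d$ is the same.

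**Example 2 (Many Relevant Predictors):** Let $X$ be orthonormal, with $d=n$, $k=\lfloor n/2\rfloor$ and $|\beta_j|=3\sigma\sqrt{\log n}$ on $T$.

**Example 3 (Equicorrelated Predictors):** Let $k\to\infty$ and $d\ge2k$, with $\lambda\in(0,1]$ and $1-\mu\in(0,1]$ bounded away from zero. Take $G=(1+\gamma)I-\gamma\mathbf 1\mathbf 1^\top$ with $\gamma=(1-\lambda)/(k-1)$, and $\beta_T=b\mathbf 1$ with $b>0$. For $j\notin T$, set
$$x_j=(\mu/k)X_T\mathbf 1+\sqrt{1-\mu^2\lambda/k}\;v_j .$$
The $v_j$ are unit vectors orthogonal to $X_T$, with pairwise inner products tending uniformly to zero. Such vectors exist if $\log d=o(n-k)$. This design has exactly the parameters $\lambda$ and $\mu$.

### B. RESULTS

**Proposition 1:** In Example 1, let $\eta=\eta_n$ be small enough. For any rule that chooses the model size from $(n,d,\sigma,RSS_0,\dots,RSS_m)$, the two error probabilities sum to at least $4/5$ for large $n$. Algorithm 1 with fixed $\alpha$ has error at most $\alpha+o(1)$ in both problems.

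**Proof:** In both problems, the best initial score in $V_1$ is of order $\log n$, while scores in $V_2$ are $O_P(\sqrt{\log n})$. With probability tending to one, FR therefore first selects a column in $V_1$. For small enough $\eta$, it then selects the basis of $V_2$ in decreasing order of absolute coordinate. On this event, $RSS_0,\dots,RSS_m$ are given in both problems by the same function of the $V_2$-coordinates of $\varepsilon$ and the pair $(M_1,RSS_{m+1})$.

On the same event, this pair equals
$$(\chi_D\cos\omega,\ \chi^2_{n-m-D}+\chi_D^2\sin^2\omega)\qquad\text{and}\qquad(|\sqrt D+Z|,\ \chi^2_{n-m-1})$$
in the first and second problem, respectively. Here $Z$ is standard normal and $0\le\sin\omega\le\eta$. In each problem, the variables shown are independent of one another and of the $V_2$-coordinates.

As $\eta\to0$, the first pair converges in total variation to $(\chi_D,\chi^2_{n-m-D})$. Since $D=o(\sqrt n)$, the laws of $\chi^2_{n-m-D}$ and $\chi^2_{n-m-1}$ merge in total variation. Also $\chi_D-\sqrt D\to \mathcal N(0,1/2)$ in total variation. The distance between the laws of the two $RSS$ sequences therefore tends to the distance between $\mathcal N(0,1/2)$ and $\mathcal N(0,1)$, which is below $0.17$. The true sizes are $0$ and $1$, so the first claim follows.

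The second claim follows from Lemma 1 in the first problem, and from Theorem 1(i) in the second, where $\pi_1\to0$. ∎

Proposition 1 covers the rule of Xie et al. It also covers information criteria and residual ratio thresholding applied to the first $n/2$ steps of FR.

Example 2 gives a separation with $d=n$. Theorem 2 with $\alpha=1/\log n$ shows that Algorithm 1 is consistent, because $3>2\sqrt2$. In contrast, $RSS_{k-1}=(1/2+o_P(1))n\sigma^2$, so the rule of Xie et al. stops too early. Moreover, $n\log(RSS_0/RSS_k)=O_P(n\log\log n)$. Any criterion that adds at least $\log n$ per variable to $n\log RSS_t$ therefore prefers the empty model to $T$, with probability tending to one.

**Proposition 2:** In Example 3, if $(1-\mu)\lambda b\le(1-\delta)\sigma\sqrt{2\log d}$ for a fixed $\delta>0$, then $\pi\to1$.

**Proof:** Write $\tau=\sigma\sqrt{2\log d}$. Since $\operatorname{Var}\zeta_i\le\sigma^2/\lambda$, only $o_P(k)$ indices have $|\zeta_i|>\sigma(\log d)^{1/4}$. Consider the first step at which FR restricted to $T$ selects an index outside this set. The current model then has size $t=o_P(k)$, and
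$$\Gamma=(1+\gamma)I-\gamma_t\mathbf 1\mathbf 1^\top,\qquad\gamma_t=\gamma+\frac{t\gamma^2}{1-(t-1)\gamma}=\gamma(1+o_P(1)).$$
Because $b=O(\tau)$ and $\|\zeta\|_1/k=O_P(\sigma)$, we have, uniformly in $i\in R$,
$$(\Gamma\hat\beta_R)_i=\lambda b+(1+\gamma)\zeta_i+o_P(\tau).$$
Also $\Gamma_{ii}=1+o_P(1)$, so the winning relevant score is $\lambda b+o_P(\tau)$.

The score of $j\notin T$ is at least
$$(\mu/k)\mathbf 1^\top\Gamma\hat\beta_R+w_j^\top e=\mu\lambda b+w_j^\top e+o_P(\tau).$$
Slepian's inequality gives $\max_jw_j^\top e\ge(1-o_P(1))\tau$. An irrelevant column thus beats the relevant winner by at least $(\delta-o_P(1))\tau$. The unrestricted path must leave $T$ by this step. ∎

Hence no stopping rule for FR can improve the constant in (11).

**Proof of Theorem 3(ii):** If $1/(1-\nu)\ge1+\sqrt\theta$, use Example 3 with orthonormal $v_j$ and
$$\gamma=\nu/(2k-1),\qquad\lambda=1-(k-1)\gamma,\qquad\mu=k\gamma/\lambda .$$
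The inner products between distinct columns are $-\gamma$, $\gamma$ and $\mu\gamma$, and $(1-\mu)\lambda=1-\nu$. Proposition 2 applies.

Otherwise use an orthonormal design with all nonzero coefficients equal to $b=(1-\delta)b^*$. The smallest relevant score is at most
$$(b-\sigma\sqrt{2\log k})_++o_P(\tau)\le(1-\delta+o_P(1))\tau,$$
while the largest irrelevant score is $(1+o_P(1))\tau$. ∎

Finally, the error in Theorem 1 cannot be bounded by a constant multiple of $\pi$. Take three orthonormal columns, $\sigma=1$, and $\beta=(b,0,0)$ or $(b,b,0)$. In both cases $\pi\le4\bar\Phi(b/\sqrt2)$. By the Neyman–Pearson lemma, every procedure errs with probability at least $\bar\Phi(b/2)$ in one of them. As $b\to\infty$, this is at least $\pi^{1/2+o(1)}$.

## V. CONCLUDING REMARKS

Under (C1)–(C3), with $c$ fixed and $n-k\to\infty$, residual inflation at a slowly decreasing level makes FR selection consistent whenever any stopping rule could. It requires neither the noise variance nor the sparsity.

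The result has limits. The rule inspects the whole path and reruns FR, so it costs more than stopping at a first threshold crossing. It does not repair a path that admits an irrelevant variable early. The constants in Theorem 1 are not optimized, and the proofs use Gaussian errors. We do not know whether (C3) can be removed from the equivalence.
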